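# Euclidean Fair k-Center with Arbitrarily Many Groups: Ratio 1+√3 with Small Additive Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-center, the data are divided into $m$ groups, and at most $k_\ell$ centers may come from group $\ell$. In Euclidean space, ratio $1+\sqrt3$ is known for every fixed $m$. When both $m$ and the dimension are part of the input, the best known polynomial-time ratio is 3. We give a deterministic polynomial-time algorithm with ratio $1+\sqrt3$ for any number of groups and any dimension. It opens at most $k_\ell+O(\log^{2+\varepsilon}(k_\ell+2))$ centers from group $\ell$, for any fixed $\varepsilon>0$. The excess of a group thus depends only on its own quota. We then show that the lower bound on the optimum computed by the algorithm is attained, within factor $1+\sqrt3$, by a solution with at most **four** extra centers per group. This second proof is topological and does not construct the solution efficiently. Both results also hold for fair $k$-supplier, where some excess is necessary for any ratio below 3 unless P = NP.

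## 1 Introduction

A summary of a dataset should represent the groups present in the data. Fair $k$-center enforces this by giving each group a quota of centers (Kleindessner et al., 2019). Groups may be districts, occupations, or combinations of attributes, so their number can be large.

Without quotas, $k$-center has a 2-approximation in every metric (Gonzalez, 1985). With quotas, ratio 3 is achievable (Chen et al., 2016; Jones et al., 2020), and it is optimal in general metrics even for two groups (Thejaswi, 2026).

Anonymous (2027) recently obtained ratio $1+\sqrt3$ in Euclidean space, by combining a geometric lemma of Nagarajan et al. (2020) with matching under color budgets. Their algorithm is randomized and runs in polynomial time for fixed $m$. They also give a deterministic algorithm for $m=2$. The restriction on $m$ is inherent in that reduction, because matching with arbitrarily many color budgets is NP-hard.

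We ask what it costs to keep ratio $1+\sqrt3$ when $m$ is unrestricted. Doubling every quota is enough, by the geometric lemma and a flow computation. We show that a small additive allowance is already enough.

**Related work.** Lee et al. (2021) proved that Euclidean $k$-supplier with group quotas is NP-hard to approximate within any constant below 3. For fair $k$-center on the line, ratios below 2 are NP-hard (Chen et al., 2016), and 2.5 is achievable (Angelidakis et al., 2021). Lin et al. (2026) beat 3 in Euclidean space in time exponential in $k$.

Our rounding draws on several earlier ideas. Repeated halving is standard in discrepancy theory (Lovász et al., 1986). Padding to a power of two, and then removing the padding by halving, follows Alon (2003). Chekuri et al. (2011) and Grandoni et al. (2014) merge budgeted matchings along alternating paths, the latter by a topological argument. Their error bounds depend on the number of budgets. Alon & Graur (2021) split necklaces efficiently by alternating cuts with linear algebra in the style of Beck & Fiala (1981). The preprint arXiv:2612.47190 applies fixing and cutting operations to colored paths and cycles. It opens cycles at distinct colors and makes a bounded number of cuts per color in each round. We use these ideas too. Our main addition is a charging scheme under which the number of cuts of a color depends only on the size of that color.

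Our contributions are as follows.

- We give a deterministic polynomial-time $(1+\sqrt3)$-approximation for arbitrary $m$ and arbitrary dimension. It exceeds each quota $k_\ell$ by $O(\log^{2+\varepsilon}(k_\ell+2))$ (Theorem 1).
- We compute in polynomial time a lower bound $r$ on the optimum such that radius $(1+\sqrt3)r$ is attainable with four extra centers per group (Theorem 2). On the line, radius $r$ is attainable with one extra center per group (Corollary 1).
- As a by-product, for every point $x$ of the matching polytope of an edge-colored graph, some matching has at least $\lfloor x(E_\ell)\rfloor-4$ edges in each color class $E_\ell$ (Corollary 2).

To our knowledge, Theorem 1 is the first polynomial-time guarantee below 3, for arbitrary $m$ and dimension, that uses $k_\ell+o(k_\ell)$ centers per group. Theorem 2 shows that the hardness of Lee et al. is fragile: their gap problem is solvable in polynomial time once four extra centers per group are allowed.

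These are bicriteria results. We do not settle whether Euclidean fair $k$-center with arbitrary $m$ admits a ratio below 3 with no violation.

## 2 Preliminaries

An instance of *fair $k$-supplier* consists of clients $S$, facilities $F=F_1\,\dot\cup\cdots\dot\cup\,F_m$, and integer quotas $k_1,\dots,k_m\ge0$. Clients and facilities are rational points in Euclidean space. We write $d(S,C)=\max_{s\in S}\min_{c\in C}\|s-c\|$ and assume that
$$r^*=\min\{d(S,C): C\subseteq F,\ |C\cap F_\ell|\le k_\ell\text{ for all }\ell\}$$
is finite. *Fair $k$-center* is the case $F=S$. We also call groups *colors*. Logarithms are to base 2 unless indicated otherwise.

**Definition 1** (cover system). A cover system has a finite set of *targets* and a finite set of colored *items*. Each item covers some of the targets, and each target has a nonnegative integer penalty. For a set $A$ of items, $\operatorname{pen}(A)$ is the total penalty of the targets that no item of $A$ covers.

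**Definition 2** (exchange graph). An exchange graph for item sets $A$ and $B$ is a bipartite graph with sides $A\setminus B$ and $B\setminus A$ that has the following property. Each target covered by both $A$ and $B$ is covered by an item of $A\cap B$, or by both endpoints of some edge.

For a graph $H$ with colored node set $V$, let $V_\ell$ be the set of nodes of color $\ell$, and let $n_\ell=|V_\ell|$. Given node weights $w\ge0$, a vertex cover $U$ of $H$ is *admissible* if $w(V\setminus U)\le w(V)/2$. If two vertex covers have union $V$, then at least one of them is admissible.

## 3 A Deterministic Algorithm for Any Number of Groups

The algorithm first builds a list of center sets that meets the quotas on average. It then merges the sets in pairs until one remains. Each round of merging is a splitting problem on colored paths and cycles.

### 3.1 The geometric property and an initial list

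For $r\ge0$, let $\Gamma_r$ be a maximal subset of $S$ whose pairwise distances exceed $\sqrt3\,r$.

**Lemma 1** (Nagarajan et al., 2020). *Each facility is within distance $r$ of at most two points of $\Gamma_r$.*

*Proof.* If $v_1,v_2,v_3$ are within $r$ of $f$, then $\sum_{i<j}\|v_i-v_j\|^2\le3\sum_i\|v_i-f\|^2\le9r^2$. So two of them are within $\sqrt3\,r$ of each other. □

Consider the cover system with targets $\Gamma_r$, items $F$, and unit penalties, in which a facility covers the targets within distance $r$. By the maximality of $\Gamma_r$,
$$\operatorname{pen}(C)=0\quad\Longrightarrow\quad d(S,C)\le(1+\sqrt3)r. \tag{1}$$

For a list of item sets, the *load* of color $\ell$ is the number of items of that color, summed over the list. The *penalty* of the list is the sum of the penalties of its sets.

**Lemma 2.** *In deterministic polynomial time we can compute $r\le r^*$ and a list of $2^T$ subsets of $F$ in which each color $\ell$ has load at most $2^Tk_\ell$. The penalty of the list, with targets $\Gamma_r$, is less than $2^T$.*

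*Proof.* Let $P_r$ be the convex hull of the incidence vectors of the sets with penalty zero. By Lemma 1, the facilities are edges on the vertex set $\Gamma_r$, if we allow loops, parallel edges, and items that cover nothing. Linear optimization over $P_r$ is therefore a minimum-weight edge cover problem, which is solvable in polynomial time (Schrijver, 2003). By the equivalence of optimization and separation (Grötschel et al., 1988), we can solve
$$x\in P_r,\qquad x(F_\ell)\le k_\ell\quad\text{for all }\ell \tag{2}$$
in polynomial time. By the same results, we can write a solution as a convex combination $\sum_{i=1}^p\lambda_i\mathbf 1_{A_i}$ of $p\le|F|+1$ sets with penalty zero.

Let $r$ be the smallest client–facility distance for which (2) is feasible. An optimal solution satisfies (2) at radius $r^*$, so $r\le r^*$.

Take the least $T$ with $2^T\ge p|\Gamma_r|$. List $\lfloor2^T\lambda_i\rfloor$ copies of each $A_i$, and fill the remaining positions with empty sets. The load bounds follow from (2). There are fewer than $p$ empty sets, so the penalty is less than $p|\Gamma_r|\le2^T$. □

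### 3.2 Transformation to a splitting problem

**Lemma 3.** *Let $A_1,B_1,\dots,A_q,B_q$ be a list with loads $N_\ell$. Let $H_i$ be an exchange graph for $A_i$ and $B_i$, and let $H$ be the disjoint union of the $H_i$, with node set $V$. For a vertex cover $U$ of $H$, define the merged list by*
$$C_i=(A_i\cap B_i)\cup(U\cap V(H_i)),\qquad i=1,\dots,q.$$

1. *We have $n_\ell\le N_\ell$ and $n_\ell\equiv N_\ell\pmod 2$. The merged list has loads $(N_\ell-n_\ell)/2+|U\cap V_\ell|$.*
2. *We can compute nonnegative integer weights $w$ on $V$ such that, for every admissible $U$, the merged list has at most half the original penalty.*

*Proof.* Part 1 holds because $N_\ell-n_\ell$ counts each item of color $\ell$ in each $A_i\cap B_i$ twice.

For part 2, start with zero weights. For each $i$ and each target covered by exactly one of $A_i$ and $B_i$, add its penalty to one node of $H_i$ that covers it. Let $z_i$ be the total penalty of the targets covered by neither set. Then
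$$\operatorname{pen}(A_i)+\operatorname{pen}(B_i)=2z_i+w(V(H_i)).$$
By Definition 2, $C_i$ covers every target covered by both sets. Hence $\operatorname{pen}(C_i)\le z_i+w(V(H_i)\setminus U)$. Summing over $i$ proves the claim. □

In the Euclidean cover system, any two sets $A$ and $B$ have an exchange graph of maximum degree at most two. To build it, take each target that is covered by both sets but not by $A\cap B$, and join one item of $A$ covering it to one item of $B$ covering it. The degree bound follows from Lemma 1.

It remains to find an admissible vertex cover that contains little more than half of every color.

### 3.3 Splitting colored paths and cycles

Fix a rational $\varepsilon\in(0,1]$. Constants in $O(\cdot)$ depend only on $\varepsilon$.

**Lemma 4.** *Let $H$ be a bipartite graph of maximum degree at most two with colored node set $V$. In deterministic polynomial time we can find vertex covers $U_+$ and $U_-$ with union $V$ such that, for every $\ell$,*
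$$|U_\pm\cap V_\ell|\le n_\ell/2+O(\log^{2+\varepsilon}(n_\ell+2)).$$

The algorithm keeps a fractional choice between the two sides of each component, and rounds it by linear algebra. When there are too few components for this, it cuts some nodes. A cut node enters both covers, so it is charged to its color. The difficulty is to keep one color from paying repeatedly for the progress of others. We give each color a potential, and we cut a color only when its own potential drops by a constant factor.

*Proof.* **State.** Let $s(b)\in\{+1,-1\}$ indicate the side of node $b$. We maintain a set $D$ of cut nodes, values $y(b)\in[-1,1]$, and lengths $\omega(b)>0$. A *piece* is a component of $H-D$, so it is a path or a cycle. The invariants are:

- **(I1)** The function $y$ is constant on each piece, and $\sum_{b\in V_\ell}s(b)y(b)=0$ for all $\ell$.
- **(I2)** Every piece has total length at most 3, and $\omega(b)\ge1/n_\ell$ for $b\in V_\ell$.

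A cut node keeps its last value of $y$. A piece and its nodes are *live* if $|y|<1$ on the piece. A color is live if it has a live node.

**Choosing cuts.** Given a set $X$ of nodes in one piece, place them in their path or cycle order around a circle of circumference $\omega(X)$. Each node $b$ occupies an arc of length $\omega(b)$. A *window* is an arc of this circle. To *hit* a window is to cut a node whose arc overlaps it in positive length. After any cuts, the nodes of $X$ in one resulting piece occupy a single arc, and that arc contains no window that was hit.

Each window defines a probability distribution on nodes, proportional to overlap. Suppose that the distributions of a family of windows put total probability at most an integer $c_\ell$ on each color $\ell$. They then form a fractional assignment of windows to colors with capacities $c_\ell$. By flow integrality, we can hit all the windows in polynomial time while cutting at most $c_\ell$ nodes of color $\ell$.

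**Initialization.** Set $D=\varnothing$, $y=0$, and $\omega(b)=1/n_\ell$ for $b\in V_\ell$. On the circle of each component $X$, take $\lfloor\omega(X)\rfloor$ consecutive windows of length one. Each color receives total probability at most one, so we hit these windows with at most one cut per color. An arc that contains no window has length at most 3. Both invariants now hold.

While live nodes remain, let $p$ be the number of live pieces and $a$ the number of live colors. We perform one of two steps.

**Move step ($p>a$).** Use one variable $z_P$ for each live piece $P$. The $a$ equations
$$\sum_P z_P\sum_{b\in P\cap V_\ell}s(b)=0\qquad(\ell\text{ live})$$
have a nonzero solution. Move $y$ in this direction until some live piece reaches $\pm1$. Both invariants are preserved.

**Cut step ($p\le a$).** For each live color $\ell$ and each live node $b\in V_\ell$, define
$$\Psi_\ell=\sum_{\text{live }b'\in V_\ell}\frac1{\omega(b')},\qquad \mu(b)=\frac1{\omega(b)\Psi_\ell},\qquad i(b)=\left\lfloor\log\frac{\omega(b)}{\mu(b)}\right\rfloor.$$
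We call $\mu$ the *mass*. Each live color has total mass one. By (I2),
$$1/3\le\Psi_\ell\le n_\ell^2. \tag{3}$$
Moreover, $1/n_\ell\le\omega(b)\le\omega(b)/\mu(b)=\omega(b)^2\Psi_\ell\le9n_\ell^2$. Therefore
$$|i(b)|\le L_\ell:=\lceil2\log(3n_\ell)\rceil\qquad\text{for live }b\in V_\ell. \tag{4}$$

A *cell of index $i$* consists of the nodes $b$ of one live piece that have $i(b)=i$. Put $\theta_i=1/\lceil c(1+|i|)^{1+\varepsilon}\rceil$, where $c$ is a fixed integer large enough that $\sum_{i\in\mathbb Z}\theta_i\le1/2$.

Let $Z$ initially be the set of all live nodes. Apply the following rules as long as possible.

- If a cell of index $i$ has positive mass less than $\theta_i$ in $Z$, remove its nodes from $Z$.
- If a color has positive mass less than $1/2$ in $Z$, remove its nodes from $Z$.

Each cell and each color triggers a removal at most once. The total mass removed is thus less than $p/2+a/2\le a$. The initial mass is $a$, so the final set $Z$ is nonempty.

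For each cell that meets $Z$, let $X$ be its intersection with $Z$. Divide the circle of $X$ into four equal windows. If the cell has index $i$, these windows give a node $b\in X$ total probability
$$\frac{4\omega(b)}{\omega(X)}\le\frac{4\cdot2^{i+1}\mu(b)}{2^i\mu(X)}\le\frac{8\mu(b)}{\theta_i}.$$
By (4), color $\ell$ receives total probability at most the integer $8/\theta_{L_\ell}$. We hit all the windows using at most this many nodes of color $\ell$. Only nodes of $Z$ are cut. We then double the length of every node of $Z$ that was not cut.

Invariant (I1) is unaffected. For (I2), an arc containing none of the four windows of $X$ has length at most $\omega(X)/2$ before doubling. After doubling, $X$ therefore contributes no more to any new piece than it contributed to the old piece. Lengths outside $Z$ do not change. So every new piece has total length at most 3.

**Number of cuts.** The potential $\Psi_\ell$ never increases, because lengths only grow and no node becomes live again. If color $\ell$ meets $Z$ in a cut step, then at least half of its mass lies in $Z$. Every node of $Z$ is cut or has its length doubled. Hence $\Psi_\ell$ falls to at most $3/4$ of its value.

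By (3), color $\ell$ meets $Z$ in at most $1+\log_{4/3}(3n_\ell^2)$ steps. Including the initialization,
$$|D\cap V_\ell|\le1+\frac8{\theta_{L_\ell}}\left(1+\log_{4/3}(3n_\ell^2)\right)=O(\log^{2+\varepsilon}(n_\ell+2)).$$

**Output.** Each step reduces the number of live nodes, so there are at most $|V|$ steps. In a move step, we choose $z$ integral and of polynomial bit length. The common denominator of $y$ is then multiplied by at most the absolute value of one entry of $z$. So all numbers have polynomial bit length.

At termination, $y=\pm1$ outside $D$. Set
$$U_\pm=D\cup\{b\notin D:s(b)y(b)=\pm1\}.$$
Their union is $V$. An edge avoiding $D$ has equal values of $y$ and opposite values of $s$ at its ends, so both sets are vertex covers. Finally, (I1) gives
$$|U_\pm\cap V_\ell|\le|D\cap V_\ell|+\sum_{b\in V_\ell}\frac{1\pm s(b)y(b)}2=|D\cap V_\ell|+\frac{n_\ell}2.\qquad\square$$

Combining Lemmas 2–4 gives the algorithm.

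**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for Euclidean fair $k$-center and fair $k$-supplier, with $m$ and the dimension part of the input, that returns a set $C$ with*
$$d(S,C)\le(1+\sqrt3)r^*\qquad\text{and}\qquad|C\cap F_\ell|\le k_\ell+O(\log^{2+\varepsilon}(k_\ell+2))\quad\text{for all }\ell.$$
*Groups with quota zero receive no center.*

*Proof.* We may assume that $\varepsilon\le1$ is rational. Start with the list of Lemma 2 and perform $T$ rounds. In each round, pair the sets and form the disjoint union of their exchange graphs of maximum degree at most two. Apply Lemma 4 once to this whole union, and merge by Lemma 3 using an admissible one of $U_+$ and $U_-$.

Each round leaves at most half the penalty. The final set $C$ has integer penalty less than one, so (1) gives the radius bound. Merging never introduces a new item, which proves the claim about zero quotas.

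Fix a color $\ell$, and let $N^{(j)}$ be its load when the list has $2^j$ sets. For a constant $c_1$ and $g(n)=c_1\log^{2+\varepsilon}(n+2)$, Lemmas 3 and 4 give
$$N^{(j-1)}\le N^{(j)}/2+g(N^{(j)}),\qquad N^{(T)}\le2^Tk_\ell.$$
Since $\log(2^jz+2)\le(j+1)\log(z+2)$ for $z\ge0$, there is a constant $c_2$ with
$$\sum_{j\ge1}2^{1-j}g(2^jz)\le c_2\log^{2+\varepsilon}(z+2).$$
Put $B=c_3\log^{2+\varepsilon}(k_\ell+2)$ with $c_3\ge2$. Then $\log(k_\ell+B+2)=O(\log c_3)\cdot\log(k_\ell+2)$. So for a sufficiently large constant $c_3$, the sum above is at most $B$ at $z=k_\ell+B$. Downward induction on $j$ now yields
$$2^{-j}N^{(j)}\le k_\ell+\sum_{h=j+1}^T2^{1-h}g\bigl(2^h(k_\ell+B)\bigr)\le k_\ell+B.$$
Taking $j=0$ completes the proof. □

## 4 Four Extra Centers per Group Suffice

We now replace Lemma 4 by a nonconstructive statement with constant error. We first treat disjoint unions of paths, called *linear forests*, and then reduce cycles to that case.

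### 4.1 Merging along paths

We use the following published result.

**Lemma 5** (Alishahi & Meunier, 2017). *For every partition $V_1,\dots,V_m$ of the nodes of a path, there are two disjoint independent sets, each containing at least $|V_\ell|/2-1$ nodes of every $V_\ell$.*

A linear forest can be completed to a path by adding edges. Taking complements in Lemma 5, we see that for any node weights a linear forest has an admissible vertex cover $U$ with $|U\cap V_\ell|\le n_\ell/2+1$ for all $\ell$.

**Lemma 6.** *Consider a list of $2^T$ sets in a cover system, with loads at most $2^Ta_\ell$ for integers $a_\ell$. Suppose that any two sets lying between the intersection and the union of the list have an exchange graph that is a linear forest. Then some set has at most $a_\ell+1$ items of each color $\ell$, and has penalty at most the average penalty of the sets in the list.*

*Proof.* Apply Lemma 3 for $T$ rounds, using the vertex covers just described. Merged sets stay between the original intersection and union. The average penalty never increases. A load of at most $2^ja_\ell+1$ becomes at most
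$$\left\lfloor(2^ja_\ell+1)/2+1\right\rfloor=2^{j-1}a_\ell+1.\qquad\square$$

### 4.2 Handling the cycles

Cutting every cycle could charge one color many times. We first use a linear program to settle all but a few cycles. The remaining ones may no longer be split evenly between their sides, but Lemma 6 can handle arbitrary proportions.

**Lemma 7.** *Let $H$ be a bipartite graph of maximum degree at most two, with colored node set $V$ and nonnegative integer node weights $w$. Then $H$ has an admissible vertex cover $U$ with $|U\cap V_\ell|\le\lceil n_\ell/2\rceil+2$ for all $\ell$.*

*Proof.* Give each component $P$ a variable $t_P\in[0,1]$. Put $x(b)=t_P$ on its left side and $x(b)=1-t_P$ on its right side. Take an optimal extreme point of
$$\min\ \sum_b w(b)(1-x(b))\qquad\text{subject to }x(V_\ell)=n_\ell/2\text{ for all }\ell.$$
Setting every $t_P=1/2$ is feasible, so the optimum is at most $w(V)/2$.

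The columns of the components with $0<t_P<1$ are linearly independent. Choose a nonsingular square submatrix on these columns, and a nonzero term of its determinant. This assigns distinct colors to the fractional components, and each component contains a node of its assigned color. Put one such node from each fractional component into $D$. Then $D$ has at most one node of each color, and its removal turns the fractional components into a linear forest.

Define a cover system whose items are the nodes of $H-D$. It has two kinds of targets.

- Each edge of $H-D$ is a target, covered by its endpoints, with penalty $M=w(V)+1$.
- Each node $b$ of $H-D$ is a target, covered only by itself, with penalty $w(b)$.

We define sets $A_1,\dots,A_{2^T}$ as follows. From each component $P$, excluding $D$, the set $A_j$ takes the left side if $j\le\lfloor2^Tt_P\rfloor$. It takes the right side if $j>\lceil2^Tt_P\rceil$, and nothing otherwise.

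A node $b\notin D$ lies in exactly $\lfloor2^Tx(b)\rfloor$ sets, so the loads are at most $2^T\lceil n_\ell/2\rceil$. Each edge target is missed by at most one set. For large $T$, the average penalty is therefore at most
$$w(V)/2+2^{-T}\bigl(w(V)+M|E(H)|\bigr)<\bigl(w(V)+1\bigr)/2.$$

For any item sets $A$ and $B$, the edges of $H-D$ between $A\setminus B$ and $B\setminus A$ form an exchange graph. All the $A_j$ agree on the components with $t_P\in\{0,1\}$. So if $A$ and $B$ lie between the intersection and the union of the list, this exchange graph is a linear forest.

Lemma 6 gives a set $C$ with at most $\lceil n_\ell/2\rceil+1$ nodes of each color. Its penalty is an integer below $(w(V)+1)/2$, and hence at most $w(V)/2<M$. Thus $C$ covers every edge of $H-D$, and the nodes of $H-D$ outside $C$ have weight at most $w(V)/2$. The set $U=C\cup D$ is as required. □

**Theorem 2.** *For Euclidean fair $k$-center and fair $k$-supplier, we can compute in deterministic polynomial time a radius $r\le r^*$ for which there exists a set $C\subseteq F$ with*
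$$d(S,C)\le(1+\sqrt3)r\qquad\text{and}\qquad|C\cap F_\ell|\le k_\ell+4\quad\text{for all }\ell.$$

*Proof.* Take $r$ and the list from Lemma 2. Merge as in Theorem 1, using Lemma 7 in place of Lemma 4. By the parity statement in Lemma 3, a load $N$ becomes at most $\lceil N/2\rceil+2$. So a load of at most $2^jk_\ell+4$ becomes at most $2^{j-1}k_\ell+4$. The final penalty is zero, and (1) applies. □

Given a radius $R$, comparing $r$ with $R$ therefore distinguishes two cases in polynomial time: either $r^*\le R$, or every solution with four extra centers per group has radius greater than $(1+\sqrt3)R$. For fair $k$-supplier with no extra centers, this task is NP-hard (Lee et al., 2021).

### 4.3 Two consequences

On the line, the radius need not increase at all.

**Corollary 1.** *In dimension one, Theorem 1 holds with ratio 1. Theorem 2 holds with radius $r$ and one extra center per group.*

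*Proof.* Use all of $S$ as the targets, and sort the facilities by position. The facilities within distance $r$ of a client are consecutive. The covering constraints are thus totally unimodular, so we can optimize over $P_r$, and the proof of Lemma 2 applies.

For sets $A$ and $B$, join consecutive items of $A\triangle B$ whenever they belong to different sets. This graph is a linear forest. A client covered by both sets, but not by $A\cap B$, has such a consecutive pair within distance $r$. So the graph is an exchange graph. The two claims follow from the proof of Theorem 1 and from Lemma 6. □

The one extra center cannot be removed unless P = NP, by the hardness result of Chen et al. (2016) on the line.

The same method applies to matchings under color requirements.

**Corollary 2.** *Let the edge set $E$ of a graph be partitioned into $E_1,\dots,E_m$, and let $x$ be a convex combination of matchings. Then some matching contains at least $\lfloor x(E_\ell)\rfloor-4$ edges of every $E_\ell$.*

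*Proof.* Write $x=\sum_{i=1}^p\lambda_i\mathbf 1_{M_i}$ and $a_\ell=\lfloor x(E_\ell)\rfloor$. Add a dummy matching on new vertices, with $|E|$ edges of each color. Choose $T$ with $2^T>pm|E|$. List $\lfloor2^T\lambda_i\rfloor$ copies of each $M_i$, and pad the list to length $2^T$ with the dummy matching. The loads are at least $2^Ta_\ell$, and the list contains fewer than $2^T$ dummy edges.

Pair the matchings. For each pair $M,M'$, take the graph on $M\triangle M'$ in which two edges are adjacent if they share an endpoint. It is bipartite and has maximum degree at most two. Apply Lemma 7 to the disjoint union of these graphs, with weight one on dummy edges and zero elsewhere. Replace each pair by the matching $(M\cap M')\cup((M\triangle M')\setminus U)$.

At most half of the dummy edges remain. A load $N$ becomes at least $\lfloor N/2\rfloor-2$, so a load of at least $2^ja_\ell-4$ becomes at least $2^{j-1}a_\ell-4$. After $T$ rounds, one matching remains, and it has no dummy edge. □

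In particular, a bipartite graph of maximum degree $\Delta$ has a matching with at least $\lfloor|E_\ell|/\Delta\rfloor-4$ edges of every color. This is a fair representation bound of the kind studied by Aharoni et al. (2017), with an error independent of the number of colors.

## 5 Conclusion

Ratio $1+\sqrt3$ for Euclidean fair $k$-center extends to any number of groups at a small additive cost. A deterministic polynomial-time algorithm needs an excess that is polylogarithmic in each group's own quota. Four extra centers per group suffice to estimate the optimal radius within the same factor.

Three questions remain. Can a constant excess be achieved by a polynomial-time algorithm? Can the constant four be reduced to one? For fair $k$-center, where every facility is also a client, is a ratio below 3 possible for arbitrary $m$ with no excess?
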